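\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myRem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimality of Trace Norm Models in Tensor Recovery under Restricted Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how strong a restricted isometry property a tractable convex model needs in order to recover all $n\times\cdots\times n$ tensors with $N\geq3$ modes and multilinear rank $(r,\dots,r)$. The answer depends on the order $(s_1,\dots,s_N)$ of the isometry through the product $s_1\cdots s_N$. We show that the sum of the trace norms of the unfoldings, with or without a quadratic augmentation, gives exact and stable recovery once $s_1\cdots s_N\geq Crn^{N-1}$, and that this is sharp for that model up to the constant. Our main result is that no tractable convex model does essentially better. Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix a sufficiently large ratio $L=n/r$. Then every convex regularizer that can be evaluated in polynomial time fails for some operator whose isometry constant is at most $\delta$ at all orders with $s_1\cdots s_N\leq\delta^2rn^{N-1}/\mathrm{polylog}(L)$.
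\end{abstract}

\section{Introduction}

In low-rank tensor recovery one observes $b=\F(\X^0)$, where $\F$ is an underdetermined linear operator and $\X^0\in\R^{n\times\cdots\times n}$ is a tensor whose $N$ unfoldings have rank at most $r$. The problem carries compressed sensing and matrix recovery over to multiway data such as color images and video. The usual approach is to choose a convex regularizer $f$ and solve
\begin{equation}\label{eq:model}
\min_{\X}\Big\{f(\X)+\frac{1}{2\alpha}\|\X\|_F^2:\ \|\F(\X)-b\|_2\leq\varepsilon\Big\}.
\end{equation}
Here $\varepsilon\geq0$ is the noise level and $\alpha\in(0,\infty]$. A finite $\alpha$ gives an augmented model in the sense of Lai and Yin~\cite{lai}. The most common regularizer~\cite{liu,gandy} is
\begin{equation}\label{eq:trace}
\|\X\|_*:=\frac1N\sum_{i=1}^N\|X_{(i)}\|_*,
\end{equation}
and we call~(\ref{eq:model}) with this choice the \emph{trace norm model}.

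For matrices, the restricted isometry property (RIP) of order $O(r)$ makes trace norm minimization succeed~\cite{recht}. Shi, Han, Zheng, Deng and Li~\cite{shi} defined RIP constants $\delta_{(s_1,\dots,s_N)}$ for tensors and proved two results about them. First, $\delta_{(2r,\dots,2r)}<1$ implies that $b$ determines $\X^0$. Second, the trace norm model finds $\X^0$ if $\alpha\geq10\max_i\|X^0_{(i)}\|_2$ and $\delta_{(n,\dots,2r,\dots,n)}<0.4404$ for every position of the entry $2r$. The second condition is far stronger than the first, although for matrices the two orders coincide. They left open the problem of filling this gap between matrices and tensors.

Later work suggested that the regularizer was at fault. Mu, Huang, Wright and Goldfarb~\cite{mu} showed that~(\ref{eq:trace}) needs $\Omega(rn^{N-1})$ Gaussian measurements, whereas the trace norm of a square reshaping needs $O(r^{\lfloor N/2\rfloor}n^{\lceil N/2\rceil})$. Tighter semidefinite regularizers were proposed in~\cite{theta}. Rauhut, Schneider and Stojanac~\cite{rss} showed that the RIP of order $(r,\dots,r)$ holds with $O(r^N+nr)$ random measurements, but their convergence proof for hard thresholding needs a further assumption on the truncation step. On the negative side, the tensor nuclear norm is NP-hard to compute~\cite{friedland}, and for random measurements of bounded-rank tensors there is evidence of a computational barrier near $n^{N/2}$ measurements~\cite{barak,luo}. These results do not say which RIP is needed by the best regularizer that can be computed.

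We answer this question up to a power of $\log(n/r)$ when $n/r$ is a large constant, under standard complexity assumptions. The best tractable regularizer needs essentially the same RIP as~(\ref{eq:trace}).

\section{Notations}\label{sec:notations}

We use the tensor terminology of~\cite{kolda}. The number of modes $N\geq3$ is fixed, every mode has dimension $n$, and logarithms are natural. The mode-$i$ unfolding of $\X$ is $X_{(i)}$, and $\X\times_iU$ is the mode-$i$ product with a matrix $U$. For a matrix, $\sigma_j(\cdot)$ is the $j$-th largest singular value, $\|\cdot\|_*$ the trace norm and $\|\cdot\|_2$ the spectral norm.

An \emph{order} is a tuple $s=(s_1,\dots,s_N)\in\{1,\dots,n\}^N$, and its \emph{volume} is $\vol(s)=s_1\cdots s_N$. Put
\[
\M_s=\{\X:\operatorname{rank}(X_{(i)})\leq s_i\text{ for all }i\},\qquad
\|\T\|_{(s)}=\max\{\ip{\T}{\X}:\X\in\M_s,\ \|\X\|_F\leq1\}.
\]
For $s=(r,\dots,r)$ we write $\M_r$ and $\|\T\|_{(r)}$.

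\begin{mydef}
(Tensor RIP~\cite{shi}). The constant $\delta_s$ of $\F$ is the least $\delta\geq0$ with
\[
(1-\delta)\|\X\|_F^2\leq\|\F(\X)\|_2^2\leq(1+\delta)\|\X\|_F^2\qquad\text{for all }\X\in\M_s.
\]
For a real number $v\geq1$, let $\delta_{[v]}$ and $\|\T\|_{[v]}$ be the maxima of $\delta_s$ and of $\|\T\|_{(s)}$ over all orders with $\vol(s)\leq v$.
\end{mydef}

By the higher-order singular value decomposition (HOSVD)~\cite{hosvd}, for any tensor $\Hh$ there are orthonormal bases of the modes in which the $j$-th slice of $\Hh$ along mode $i$ has Frobenius norm $\sigma_j(H_{(i)})$, for all $i$ and $j$. We also use three known facts.

\begin{lem}\label{lem:mirsky}
(\cite{horn}, Theorem 7.4.51). Matrices $X,Y$ of equal size satisfy $\sum_j|\sigma_j(X)-\sigma_j(Y)|\leq\|X-Y\|_*$.
\end{lem}

\begin{lem}\label{lem:conc}
(\cite{blm}, Theorem 6.10). Let $\xi$ be a vector of independent uniform signs, and let $F$ be convex and $a$-Lipschitz for the Euclidean norm. Then $\Pr\{F(\xi)>\E F(\xi)+t\}\leq e^{-t^2/(8a^2)}$ for $t>0$.
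\end{lem}

\begin{lem}\label{lem:gls}
(\cite{gls}, Section 4.3). Let $K\subset\R^d$ be a convex body lying between the balls of radii $\rho$ and $1$ about the origin. Suppose that an oracle, given rational $x$ and $\eta>0$, correctly asserts either that $x\notin K$ or that $x$ is within distance $\eta$ of $K$. Then for rational $t$ the number $\max_{x\in K}\ip{t}{x}$ can be computed to within $2^{-\ell}$ in oracle time polynomial in $d$, $\ell$, $\log(1/\rho)$ and the bit length of $t$.
\end{lem}

\section{Motivations and contributions}

Take $N=3$. Between the order $(2r,2r,2r)$, which gives uniqueness, and the full order $(n,n,n)$ lie many possible hypotheses. Examples are constant multiples of
\[
(r,\ n,\ n),\qquad(\sqrt{rn},\ \sqrt{rn},\ n),\qquad(r^{1/3}n^{2/3},\ r^{1/3}n^{2/3},\ r^{1/3}n^{2/3}).
\]
The first is the matrix RIP of an unfolding and is the type used in~\cite{shi}. The last involves only tensors that have low rank in every mode. None of the three sets $\M_s$ contains another when $r\ll n$, but all three orders have volume $rn^2$. We show that the volume decides whether tractable convex recovery is guaranteed.

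\begin{itemize}
\item The RIP at any one order of volume at least $Crn^{N-1}$ guarantees exact and stable recovery by the trace norm model (Theorem~\ref{thm:recovery}). Any isometry constant below $1$ is allowed.
\item The RIP at all orders of volume at most $crn^{N-1}$ does not (Theorem~\ref{thm:sharp}). These two results are unconditional and are not tied to any range of $r$.
\item Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, when $L=n/r$ is a large constant, \emph{every} tractable convex regularizer fails at volume $crn^{N-1}/\mathrm{polylog}(L)$ (Theorem~\ref{thm:main}). This is our main result. The regularizer need not be a norm or have any symmetry, and it may depend on $r$.
\end{itemize}
The constants $C$ and $c$ depend only on $N$ and on the isometry constant.

The proof of the main result has two parts. A regularizer that succeeds at volume $v$ yields a computable number between $\|\T\|_{(r)}$ and a constant multiple of $\|\T\|_{[v]}$. We then show that such a number is hard to compute. For this we encode a hypergraph in the magnitudes of the entries of a large tensor with random signs. Such a tensor has $n^N$ independent signs, while a choice of subspaces has only $O(n^2)$ parameters. For $N\geq3$, therefore, general subspaces capture little more of it than coordinate subspaces do. This step fails for matrices, which accounts for the difference between the two cases.

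Several ingredients come from earlier work. Traonmilin, Gribonval and Vaiter~\cite{tgv} compare convex regularizers by the RIP they need, without computational restrictions, and prove that the $\ell_1$ norm and the matrix trace norm are optimal. Counterexamples with a one-dimensional null space go back to Davies and Gribonval~\cite{davies}. Our hard graphs are those of Raghavendra, Steurer and Tulsiani~\cite{rst}. Our hypergraphs have the same kind of gap as those of Ghoshal and Lee~\cite{ghoshal} for the densest subhypergraph problem. Their theorem compares sets of a single size. We need $N$ sets of different and larger sizes, so we give a separate argument.

\section{Tensor recovery guarantees}\label{sec:guarantees}

This section determines the volume needed by the trace norm model.

\subsection{Spherical section property}

We first cut a tensor into pieces from $\M_s$. The argument extends the usual splitting of a sorted vector into blocks~\cite{crt}.

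\begin{lem}\label{lem:pieces}
Let $k=\vol(s)/n^{N-1}$. Every tensor can be written as a finite sum $\Hh=\Hh_0+\sum_{l\geq1}\Hh_l$ with all $\Hh_l\in\M_s$ and
\[
\sum_{l\geq1}\|\Hh_l\|_F\leq8\cdot2^{N/2}N^{3/2}\,\frac{\|\Hh\|_*}{\sqrt k}.
\]
\end{lem}

\begin{IEEEproof}
Permute the modes so that $s_1\leq\dots\leq s_N$, and note that $k\leq s_1$. Work in the HOSVD bases of $\Hh$, and let $\nu=\max_i\|H_{(i)}\|_*\leq N\|\Hh\|_*$. Let $\Hh^{[t]}$ keep the entries of $\Hh$ whose indices are all at most $t$ and be zero elsewhere. Since $\sigma_j(H_{(i)})\leq\nu/t$ for $j>t$,
\begin{equation}\label{eq:tail}
\|\Hh-\Hh^{[t]}\|_F^2\leq\sum_{i=1}^N\sum_{j>t}\sigma_j(H_{(i)})^2\leq\frac{N\nu^2}{t}.
\end{equation}
Put $\Hh_0=\Hh^{[s_1]}\in\M_s$.

Split the first index into consecutive groups $B_1,B_2,\dots$ of size $s_1$, the last possibly smaller, and cut $\Hh^{[s_2]}-\Hh^{[s_1]}$ into the corresponding slabs. Each slab lies in $\M_s$ because $s_2\leq s_i$ for $i\geq2$. By~(\ref{eq:tail}) the first slab has norm at most $\nu\sqrt{N/s_1}$. For $l\geq2$ the $l$-th slab has norm at most
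\[
\Big(\sum_{j\in B_l}\sigma_j(H_{(1)})^2\Big)^{1/2}\leq\frac1{\sqrt{s_1}}\sum_{j\in B_{l-1}}\sigma_j(H_{(1)}).
\]
The norms of the slabs thus add up to at most $2\nu\sqrt{N/k}$.

Next let $t_j=\min\{2^js_2,n\}$, and let $J\geq0$ be the first index with $t_J=n$. For $1\leq j\leq J$, the difference $\Hh^{[t_j]}-\Hh^{[t_{j-1}]}$ has squared norm at most $2N\nu^2/t_j$ by~(\ref{eq:tail}). Cut it into disjoint boxes with sides at most $s_1,\dots,s_N$. As $t_j\geq s_2\geq s_1$, the number of boxes is
\[
\prod_{i=1}^N\Big\lceil\frac{t_j}{s_i}\Big\rceil\leq2^N\,\frac{t_j}{s_1}\,\frac{t_j}{s_2}\prod_{i\geq3}\frac n{s_i}=\frac{2^Nt_j^2}{nk}.
\]
By the Cauchy--Schwarz inequality their norms add up to at most $\nu\sqrt{2^{N+1}N/k}\,\sqrt{t_j/n}$. Moreover $\sum_j\sqrt{t_j/n}\leq1+(1-2^{-1/2})^{-1}<4.5$. The total over all slabs and boxes is at most $(2+4.5\cdot2^{(N+1)/2})\nu\sqrt{N/k}\leq8\cdot2^{N/2}\nu\sqrt{N/k}$.
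\end{IEEEproof}

On the null space of $\F$, the next inequality is a spherical section property of the kind considered in~\cite{shi}.

\begin{lem}\label{lem:ssp}
Suppose that $\delta_s\leq\delta<1$ for some order $s$ with
\begin{equation}\label{eq:volume}
\vol(s)\geq2^{N+14}N^3\,\frac{1+\delta}{1-\delta}\,rn^{N-1}.
\end{equation}
Then every tensor $\Hh$ satisfies
\[
\|\Hh\|_F\leq\frac{\|\F(\Hh)\|_2}{\sqrt{1-\delta}}+\frac{\|\Hh\|_*}{8\sqrt r}.
\]
\end{lem}

\begin{IEEEproof}
Decompose $\Hh$ as in Lemma~\ref{lem:pieces}. Put $\Sigma=\sum_{l\geq1}\|\Hh_l\|_F$ and $\kappa=(1+\delta)/(1-\delta)$. The RIP gives
\[
\sqrt{1-\delta}\,\|\Hh_0\|_F\leq\|\F(\Hh_0)\|_2\leq\|\F(\Hh)\|_2+\sqrt{1+\delta}\,\Sigma.
\]
Hence $\|\Hh\|_F\leq\|\Hh_0\|_F+\Sigma\leq\|\F(\Hh)\|_2/\sqrt{1-\delta}+2\sqrt\kappa\,\Sigma$. By Lemma~\ref{lem:pieces} and~(\ref{eq:volume}), the last term is at most $\|\Hh\|_*/(8\sqrt r)$.
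\end{IEEEproof}

\subsection{Exact and stable recovery}

\begin{thm}\label{thm:recovery}
(Volume condition for the trace norm model). Suppose that $\delta_s\leq\delta<1$ for some order satisfying~(\ref{eq:volume}). Let $\X^0$ be any tensor with $\|\F(\X^0)-b\|_2\leq\varepsilon$, and let $\alpha\geq2\max_i\|X^0_{(i)}\|_2$. Then every solution $\hat\X$ of the trace norm model satisfies
\[
\|\hat\X-\X^0\|_F\leq\frac{4\varepsilon}{\sqrt{1-\delta}}+\frac{e_r}{\sqrt r},\qquad\text{where }e_r=\frac1N\sum_{i=1}^N\sum_{j>r}\sigma_j(X^0_{(i)}).
\]
In particular, if $\X^0\in\M_r$ and $\varepsilon=0$, then $\X^0$ is the only solution.
\end{thm}

\begin{IEEEproof}
Let $\Hh=\hat\X-\X^0$. As in~\cite{lai,shi}, apply Lemma~\ref{lem:mirsky} to $X^0_{(i)}$ and $-H_{(i)}$:
\[
\|\hat X_{(i)}\|_*\geq\sum_{j\leq r}\big(\sigma_j(X^0_{(i)})-\sigma_j(H_{(i)})\big)+\sum_{j>r}\big(\sigma_j(H_{(i)})-\sigma_j(X^0_{(i)})\big).
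\]
Averaging over $i$ and using $\sum_{j\leq r}\sigma_j(H_{(i)})\leq\sqrt r\|\Hh\|_F$, we get
\[
\|\hat\X\|_*-\|\X^0\|_*\geq\|\Hh\|_*-2e_r-2\sqrt r\|\Hh\|_F.
\]
For each $i$ we also have $|\ip{\X^0}{\Hh}|\leq\|X^0_{(i)}\|_2\|H_{(i)}\|_*$. Therefore
\[
\frac1{2\alpha}\big(\|\hat\X\|_F^2-\|\X^0\|_F^2\big)\geq\frac1\alpha\ip{\X^0}{\Hh}\geq-\frac12\|\Hh\|_*.
\]
Since $\X^0$ is feasible, the left sides of the last two displays have a nonpositive sum. Thus $\|\Hh\|_*\leq4e_r+4\sqrt r\|\Hh\|_F$. As $\|\F(\Hh)\|_2\leq2\varepsilon$, Lemma~\ref{lem:ssp} yields
\[
\|\Hh\|_F\leq\frac{2\varepsilon}{\sqrt{1-\delta}}+\frac{e_r}{2\sqrt r}+\frac12\|\Hh\|_F,
\]
which is the claim.
\end{IEEEproof}

\begin{myRem}
We have not tried to make the constant in~(\ref{eq:volume}) small, and for the orders treated in~\cite{shi} the constants there are better. The proof is also valid for $N=2$. In that case $\M_{(t,t)}=\M_{(t,n)}$, so~(\ref{eq:volume}) reduces to the matrix RIP of order $O(r)$.
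\end{myRem}

\subsection{Null space obstructions}

The next two lemmas are used for both of our lower bounds.

\begin{lem}\label{lem:kernel}
Let $0<\delta<1$ and $v\geq1$. Suppose that tensors $\T,\Hh$ satisfy $\ip{\T}{\Hh}\neq0$ and
\[
|\ip{\T}{\Hh}|\geq\frac3\delta\,\|\T\|_{[v]}\|\Hh\|_F.
\]
Then there is an operator $\F$ with $\delta_{[v]}\leq\delta$ whose null space is spanned by $\Hh$.
\end{lem}

\begin{IEEEproof}
Let $\F(\Y)$ be the vectorization of $\Y-\frac{\ip{\T}{\Y}}{\ip{\T}{\Hh}}\Hh$. Its null space is the line through $\Hh$. If $\Y\in\M_s$ and $\vol(s)\leq v$, the subtracted term has norm at most $(\delta/3)\|\Y\|_F$. Finally, both numbers $(1\pm\delta/3)^2$ lie in $[1-\delta,1+\delta]$.
\end{IEEEproof}

\begin{lem}\label{lem:signs}
For $I=(i_1,\dots,i_N)$ let $0\leq a_I\leq a$, and let $\T$ have entries $\xi_Ia_I$, where the $\xi_I$ are independent uniform signs. Put
\[
E_s=\max\Big\{\sum_Ia_I^2\prod_{j=1}^Ng_j(i_j):\ g_j\in[0,1]^n,\ \sum_ig_j(i)\leq s_j\text{ for all }j\Big\}.
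\]
There is a constant $C_N$ such that, with probability at least $2/3$, all orders $s$ satisfy
\[
\|\T\|_{(s)}\leq2\sqrt{E_s}+C_N\,a\,\big(n\max_js_j\big)^{1/2}.
\]
\end{lem}

\begin{IEEEproof}
The norm $\|\T\|_{(s)}$ is the maximum of
\[
F_U=\|\T\times_1U_1\cdots\times_NU_N\|_F
\]
over matrices $U_j\in\R^{s_j\times n}$ with orthonormal rows. By convexity in each $U_j$, it is also the maximum over $\|U_j\|_2\leq1$. The $j$-th of these unit balls has a $1/(2N)$-net in the spectral norm with at most $(1+4N)^{ns_j}$ points. Replacing the $U_j$ by net points one at a time changes $F_U$ by at most $\frac12\|\T\|_{(s)}$ in total. So $\|\T\|_{(s)}$ is at most twice the maximum of $F_U$ over the nets.

For fixed $U$, the quantity $F_U$ is a convex $a$-Lipschitz function of $\xi$, and
\[
\E F_U^2=\sum_Ia_I^2\prod_j\|U_je_{i_j}\|_2^2\leq E_s,
\]
because $\|U_je_i\|_2\leq1$ and $\|U_j\|_F^2\leq s_j$. By Lemma~\ref{lem:conc}, $F_U$ exceeds $\sqrt{E_s}+\frac12C_Na(n\max_js_j)^{1/2}$ with probability at most $\exp(-C_N^2n\max_js_j/32)$. For large $C_N$, a union bound over the at most $(1+4N)^{Nn\max_js_j}$ tuples of net points, and then over the $n^N$ orders, completes the proof.
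\end{IEEEproof}

We can now show that~(\ref{eq:volume}) is sharp for the trace norm model. The mechanism is the one behind the Gaussian lower bound of~\cite{mu}.

\begin{thm}\label{thm:sharp}
(Sharpness for the trace norm model). There is $\gamma_N>0$ with the following property. If $1\leq r\leq n$, $0<\delta<1$ and $1\leq v\leq\gamma_N\delta^4rn^{N-1}$, then there are an operator with $\delta_{[v]}\leq\delta$ and a tensor $\X^0\in\M_r$ that is not a solution of the trace norm model with $b=\F(\X^0)$, for any $\alpha$ and $\varepsilon$.
\end{thm}

\begin{IEEEproof}
Put $v_0=rn^{N-1}\geq n^2$. Each of the $N$ ranks of a tensor is at most the product of the others. So in computing $\|\cdot\|_{[v]}$ we need only orders with $\max_js_j\leq\sqrt v$. For $v\leq v_0$, Lemma~\ref{lem:signs} with all $a_I=1$ gives a tensor $\T$ with entries $\pm1$ and
\[
\|\T\|_{[v]}\leq2\sqrt v+C_N(n\sqrt v)^{1/2}\leq(2+C_N)(v/v_0)^{1/4}\sqrt{v_0}.
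\]
Let
\[
\Z=\tfrac12\sqrt r\,n^{-(N+1)/2}\,\T,\qquad\X^0=\pm r^{-1/2}\sum_{i\leq r}e_i\otimes\cdots\otimes e_i,
\]
with the sign chosen so that $\ip{\T}{\X^0}\leq0$. Then $\|\X^0\|_F=1$ and $\|\X^0\|_*=\sqrt r$, whereas $\|\Z\|_F\leq\frac12$ and $\|\Z\|_*\leq\sqrt n\|\Z\|_F=\frac12\sqrt r$. So $\Z$ has the smaller objective value for every $\alpha$.

The difference $\Hh=\Z-\X^0$ satisfies $\|\Hh\|_F\leq\frac32$ and $\ip{\T}{\Hh}\geq\frac12\sqrt{v_0}$. With $\gamma_N=(18+9C_N)^{-4}$, Lemma~\ref{lem:kernel} gives an operator with $\delta_{[v]}\leq\delta$ and $\F(\Z)=\F(\X^0)$.
\end{IEEEproof}

\section{Limits of tractable convex models}\label{sec:limits}

This section extends Theorem~\ref{thm:sharp} to all tractable regularizers.

\subsection{Small-set expansion}

For a weighted undirected graph with vertex set $V$, let $G$ be the transition operator of its random walk and $\mu$ the stationary distribution proportional to the degrees. Expectations, inner products and norms $\|\cdot\|_p$ of functions on $V$ refer to $\mu$. The operator $G$ is self-adjoint, preserves means, and contracts every $\|\cdot\|_p$. The expansion of a set $S\subseteq V$ is $1-\ip{1_S}{G1_S}/\mu(S)$.

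The \emph{Small-Set Expansion Hypothesis} (SSEH) of Raghavendra and Steurer~\cite{rs} says that for each $\eta>0$ there is $m>0$ for which it is NP-hard to tell graphs having a set of measure $m$ and expansion at most $\eta$ from graphs in which all sets of measure $m$ have expansion at least $1-\eta$.

\begin{lem}\label{lem:rst}
(\cite{rst}, Theorem 3.5). Assume SSEH. There is an absolute constant $\beta\in(0,1)$ such that, for every integer $L\geq2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: some $S\subseteq V$ has $\mu(S)=1/L$ and $\ip{1_S}{G1_S}\geq\mu(S)/2$.
\item NO: every $S\subseteq V$ has $\ip{1_S}{G1_S}\leq\mu(S)^{1+\beta}+\gamma$.
\end{itemize}
\end{lem}

The theorem in~\cite{rst} has a further parameter $\epsilon>0$. Its YES case has expansion at most $\epsilon+o(\epsilon)$. Its NO case reads $\ip{1_S}{G1_S}\leq\Gamma_\rho(\mu(S))+\gamma$, where $\rho=1-\epsilon/2$ and $\Gamma_\rho(m)$ is the probability that two $\rho$-correlated standard Gaussians both lie in a half-line of measure $m$. Gaussian hypercontractivity~\cite{odonnell} gives $\Gamma_\rho(m)\leq m^{2/(1+\rho)}$. Fixing a small absolute $\epsilon$ gives the form stated above.

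In the NO case a short random walk spreads out every bounded function almost completely.

\begin{lem}\label{lem:walk}
There is a constant $c=c(N)$ such that, for every $L\geq16$, there are a positive even integer $k\leq c\log\log L$ and a number $\gamma>0$ with the following property. In the NO case of Lemma~\ref{lem:rst}, every $h:V\to[0,1]$ satisfies
\[
\|G^kh\|_N\leq(\log L)^c\max\{\E h,\ L^{-N}\}.
\]
\end{lem}

\begin{IEEEproof}
All functions in this proof take values in $[0,1]$, a property preserved by $G$ and by positive powers. Put $\theta=(1+\beta)/(2+\beta)\in(\frac12,1)$. If the sets $A,B$ have measures $x\leq y$, the NO condition for $A\cup B$ gives
\[
\ip{1_A}{G1_B}\leq\min\{x,4y^{1+\beta}\}+\gamma\leq x^\theta(4y^{1+\beta})^{1-\theta}+\gamma\leq4(xy)^\theta+\gamma.
\]
By self-adjointness the final bound holds for all $A,B$. Fix $p\in(1/\theta,2)$. By Markov's inequality,
\[
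\int_0^1\mu\{h>t\}^\theta\,dt\leq\int_0^\infty\min\big\{1,(\|h\|_p/t)^{p\theta}\big\}\,dt=\frac{p\theta}{p\theta-1}\|h\|_p.
\]
Writing $g$ and $h$ as integrals of the indicators of their level sets, we obtain $\ip{g}{Gh}\leq D\|g\|_p\|h\|_p+\gamma$ with $D=4(p\theta/(p\theta-1))^2$. Take $g=Gh$ and use $\|g\|_p\leq\|g\|_2$. This gives
\begin{equation}\label{eq:onestep}
\|Gh\|_2\leq D\|h\|_p+\sqrt\gamma.
\end{equation}

We move~(\ref{eq:onestep}) to other exponents. For $0<\lambda\leq1$ define $u,w$ by $1/u=1-\lambda+\lambda/p$ and $1/w=1-\lambda+\lambda/2$. Then $h=(h^u)^{1-\lambda}(h^{u/p})^\lambda$. H\"older's inequality, first for the transition probabilities and then for $\mu$, gives
\begin{equation}\label{eq:low}
\|Gh\|_w\leq\|G(h^u)\|_1^{1-\lambda}\,\|G(h^{u/p})\|_2^\lambda\leq D\|h\|_u+\gamma^{\lambda/2}.
\end{equation}
For $t\geq1$, Jensen's inequality gives
\begin{equation}\label{eq:high}
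\|Gh\|_{2t}\leq\|G(h^t)\|_2^{1/t}\leq D\|h\|_{pt}+\gamma^{1/(2t)}.
\end{equation}

Let $\omega=p/(2p-2)>1$ and define $u_j$ by $1-1/u_j=\omega^{-j}/2$, so that $u_0=2$. Inequality~(\ref{eq:low}) with $\lambda=\omega^{1-j}$ passes from the exponent $u_j$ to $u_{j-1}$. Start at $u_J$ with $J=\lceil\log_\omega\log L\rceil$. After $J$ steps the exponent is $2$. Each use of~(\ref{eq:high}) then multiplies it by $2/p$, so a number of further steps depending only on $N$ takes it past $N$. Add a step if needed to make the total number $k$ even. Then $k=O(\log\log L)$, and the accumulated additive error tends to $0$ with $\gamma$, uniformly in the graph and in $h$. For $\gamma$ small enough in terms of $N$ and $L$,
\[
\|G^kh\|_N\leq D^k\|h\|_{u_J}+L^{-N}\leq D^k(\E h)^{1-1/\log L}+L^{-N}.
\]
To finish, note that $x^{1-1/\log L}\leq e^N\max\{x,L^{-N}\}$ for $0\leq x\leq1$, and that $D^k$ is at most a fixed power of $\log L$.
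\end{IEEEproof}

\subsection{From graphs to tensors}

\begin{thm}\label{thm:gap}
(Gap reduction). There is a constant $c'=c'(N)$ such that the following holds for every integer $L\geq16$, with $\Lambda=(\log L)^{c'}$ and with $\gamma$ from Lemma~\ref{lem:walk}. A randomized polynomial-time algorithm maps a graph to a rational tensor $\T$, whose dimension $n$ is a multiple of $L$ depending only on $|V|$, such that for $r=n/L$:
\begin{itemize}
\item in the YES case, $\|\T\|_{(r)}^2\geq rn^{N-1}/\Lambda$;
\item in the NO case, with probability at least $2/3$, $\|\T\|_{(s)}^2\leq\Lambda\max\{\vol(s),r^N\}$ for all orders $s$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Let $k$ and $c$ be as in Lemma~\ref{lem:walk}, and set
\[
M=2^{kN+2}NL|V|,\qquad n=M^{2N}.
\]
Partition $[0,1)$ into intervals, one for each vertex, whose lengths are given by $\mu$. Draw a vertex from $\mu$ and run $N$ independent walks of $k$ steps from it. Let $x_j$ be a uniform point in the interval of the $j$-th endpoint, these points being chosen independently. Each $x_j$ is uniform on $[0,1)$.

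Now cut $[0,1)$ into $M$ equal cells, and let $P(z_1,\dots,z_N)$ be the probability that $x_j$ lies in the cell $z_j$ for all $j$. These numbers can be computed exactly in polynomial time. Assign the indices $1,\dots,n$ to the cells, $n/M$ to each, and write $z(i)$ for the cell of $i$. Let $\T$ have entries $\xi_Ia_I$ with independent uniform signs $\xi_I$ and
\[
a_I=\big(M^NP(z(i_1),\dots,z(i_N))\big)^{1/2}\leq M^{N/2}.
\]
We deal with rounding at the end. For $g\in[0,1]^n$, let $\bar g$ be the function on $[0,1)$ whose value on each cell is the mean of $g$ over the indices of that cell. Then
\begin{equation}\label{eq:energy}
\sum_Ia_I^2\prod_jg_j(i_j)=n^N\,\E\prod_j\bar g_j(x_j).
\end{equation}

\emph{YES case.} Since $k$ is even, Jensen's inequality for the spectral measure of $1_S$ gives $\ip{1_S}{G^k1_S}\geq2^{-k}\mu(S)$. View $S$ as a subset of $[0,1)$. By Jensen's inequality on $S$,
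\[
\Pr\{x_1,\dots,x_N\in S\}=\E(G^k1_S)^N\geq\mu(S)\Big(\frac{\ip{1_S}{G^k1_S}}{\mu(S)}\Big)^N\geq\frac{2^{-kN}}L.
\]
Let $S'$ be the union of the cells contained in $S$. The set $S\setminus S'$ has length at most $2|V|/M$. Hence all $x_j$ lie in $S'$ with probability at least $2^{-kN}/L-2N|V|/M=2^{-kN-1}/L$. The cells of $S'$ carry at most $n/L=r$ indices, so the restriction of $\T$ to these indices in every mode lies in $\M_r$. By~(\ref{eq:energy}), for every choice of signs,
\[
\|\T\|_{(r)}^2\geq2^{-kN-1}n^N/L=2^{-kN-1}rn^{N-1}.
\]

\emph{NO case.} Let $g_j\in[0,1]^n$ have sum at most $s_j$. Define $h_j:V\to[0,1]$ by averaging $\bar g_j$ over the interval of each vertex, so that $\E h_j\leq s_j/n$. By H\"older's inequality and Lemma~\ref{lem:walk},
\[
\E\prod_j\bar g_j(x_j)=\E\prod_jG^kh_j\leq\prod_j\|G^kh_j\|_N\leq(\log L)^{cN}\prod_j\max\{s_j/n,\ L^{-N}\}.
\]
The last product is at most $\max\{\vol(s)/n^N,L^{-N}\}$, since all its factors are at most $1$. By~(\ref{eq:energy}), the quantity $E_s$ of Lemma~\ref{lem:signs} is at most $(\log L)^{cN}\max\{\vol(s),r^N\}$. The second term in that lemma is at most $C_NM^{N/2}n$. Because $N\geq3$ and $M\geq L$, we have
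\[
n^{N-2}\geq M^{2N}\geq(ML)^N,\qquad\text{that is,}\qquad M^Nn^2\leq r^N.
\]
So with probability at least $2/3$, all orders satisfy
\[
\|\T\|_{(s)}\leq\big(2(\log L)^{cN/2}+C_N\big)\max\{\vol(s),r^N\}^{1/2}.
\]

Finally, round each $a_I$ up to a multiple of $n^{-N}$. This preserves the bound in the YES case and changes $\T$ by at most $1$ in Frobenius norm. Since $k\leq c\log\log L$, both claims hold for a suitable $c'$.
\end{IEEEproof}

\begin{myRem}
Under the complexity assumptions of Theorem~\ref{thm:main} below, Theorem~\ref{thm:gap} also limits all polynomial-time methods of low-rank approximation. The largest squared norm of a Tucker core of rank $(r,\dots,r)$ is $\|\T\|_{(r)}^2$. The sequentially truncated HOSVD~\cite{sthosvd} attains at least $L^{-(N-1)}$ times this value: its first truncation keeps at least $\|\T\|_{(r)}^2$, and each later one keeps at least a fraction $1/L$ of what remains. The two cases of Theorem~\ref{thm:gap} differ by the factor $L^{N-1}/\Lambda^2$, so this guarantee is optimal up to a power of $\log L$.
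\end{myRem}

\subsection{Optimality of the trace norm model}

\begin{mydef}\label{def:tractable}
(Tractable regularizer). Fix an integer $L$. A \emph{tractable regularizer} is a family of convex functions $f_n:\R^{n\times\cdots\times n}\to\R$, one for each multiple $n$ of $L$, with two properties.
\begin{enumerate}
\item $f_n(0)=0$, and $f_n(\X)\geq1$ for some $\X\in\M_{n/L}$ with $\|\X\|_F\leq1$.
\item For rational $\X$, the value $f_n(\X)$ can be computed to within $2^{-\ell}$ in time polynomial in $\ell$ and the bit length of $\X$. The algorithm may use an advice string of polynomial length that depends only on $n$.
\end{enumerate}
\end{mydef}

The first property fixes the scale. After scaling, the definition covers~(\ref{eq:trace}), the square norm of~\cite{mu}, sums and maxima of trace norms of reshapings, and every norm given by a semidefinite program that can be solved in polynomial time.

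\begin{thm}\label{thm:main}
(Volume needed by every tractable convex model). Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For each $N\geq3$ there is a constant $c_N$ such that the following holds for every $\delta\in(0,1)$, every integer $L\geq L_0(N,\delta)$ and every tractable regularizer. Put
\[
r=\frac nL,\qquad v=\frac{\delta^2\,rn^{N-1}}{(\log L)^{c_N}}.
\]
For infinitely many $n$ there are an operator $\F$ with $\delta_{[v]}\leq\delta$, a tensor $\X^0\in\M_r$ with $\|\X^0\|_F=1$ and $f_n(\X^0)\geq1$, and a tensor $\Z$ such that
\begin{equation}\label{eq:failure}
\F(\Z)=\F(\X^0),\qquad f_n(\Z)\leq\tfrac12f_n(\X^0),\qquad\|\Z\|_F\leq\tfrac14.
\end{equation}
Consequently $\X^0$ is not a solution of~(\ref{eq:model}) with $f=f_n$ and $b=\F(\X^0)$, for any $\alpha$ and $\varepsilon$.
\end{thm}

\begin{IEEEproof}
Let $c'$ and $\Lambda$ be as in Theorem~\ref{thm:gap}, and put $c_N=2c'+8$. For $L\geq16$ this gives $(\log L)^{c_N}\geq54^2\Lambda^2$. Choose $L_0\geq16$ so that $\delta^2L^{N-1}\geq(\log L)^{c_N}$ for all $L\geq L_0$, which means $v\geq r^N$. Suppose that for all large multiples $n$ of $L$ no $\F$, $\X^0$ and $\Z$ as in the statement exist. We will solve the problem of Lemma~\ref{lem:rst}.

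\emph{Step 1: a convex body between the two norms.} Let $\X^0$ maximize $f_n$ over the compact set $\{\X\in\M_r:\|\X\|_F\leq1\}$, and let $\tau=f_n(\X^0)\geq1$. Convexity and $f_n(0)=0$ give
\begin{equation}\label{eq:shrink}
f_n(t\X)\leq tf_n(\X)\qquad(0\leq t\leq1),
\end{equation}
and it follows that $\|\X^0\|_F=1$. Define
\[
K=\{\W:\ \|\W\|_F\leq1,\ f_n(\W)\leq\lceil\tau\rceil\}.
\]
This convex body contains every tensor of $\M_r$ with norm at most $1$.

Let $\W\in K$ and $\Z=\W/4$. By~(\ref{eq:shrink}) and $\lceil\tau\rceil\leq2\tau$, the two inequalities in~(\ref{eq:failure}) hold. By our supposition, no operator with $\delta_{[v]}\leq\delta$ vanishes on $\Z-\X^0$. Lemma~\ref{lem:kernel} therefore gives, for every $\T$,
\[
|\ip{\T}{\W/4-\X^0}|\leq\frac3\delta\,\|\T\|_{[v]}\,\|\W/4-\X^0\|_F.
\]
The last factor is at most $5/4$, and it equals $1$ when $\W=0$. Adding the inequalities for $\W$ and for $0$ gives $|\ip{\T}{\W}|\leq(27/\delta)\|\T\|_{[v]}$. Hence
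\begin{equation}\label{eq:sandwich}
\|\T\|_{(r)}\leq\max_{\W\in K}\ip{\T}{\W}\leq\frac{27}\delta\,\|\T\|_{[v]}\qquad\text{for all }\T.
\end{equation}

\emph{Step 2: the middle term can be computed.} We take the integer $\lceil\tau\rceil$ as further advice. To bound its length, note that the unit ball lies in the convex hull of the tensors $\pm n^Ne_{i_1}\otimes\cdots\otimes e_{i_N}$. So $\tau$ is at most the value of $f_n$ at one of them. By Definition~\ref{def:tractable}, the integer part of that value has polynomially many digits.

The body $K$ contains all the tensors $\pm e_{i_1}\otimes\cdots\otimes e_{i_N}$, and hence the ball of radius $n^{-N/2}$ about the origin. Given rational $\W$ and $\eta>0$, compute $\tilde f$ within $\eta/2$ of $f_n(\W)$. If $\|\W\|_F>1$ or $\tilde f>\lceil\tau\rceil+\eta/2$, then $\W\notin K$. Otherwise $f_n(\W)\leq(1+\eta)\lceil\tau\rceil$, so $\W/(1+\eta)\in K$ by~(\ref{eq:shrink}), and $\W$ is within distance $\eta$ of $K$. This is the oracle required by Lemma~\ref{lem:gls}. Thus the middle term of~(\ref{eq:sandwich}) can be computed to within $2^{-\ell}$ in time polynomial in $\ell$ and the bit length of $\T$, using advice of polynomial length.

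\emph{Step 3: the two cases are separated.} Given a graph, form the tensor $\T$ of Theorem~\ref{thm:gap} and put $A=(rn^{N-1}/\Lambda)^{1/2}$. In the YES case the middle term of~(\ref{eq:sandwich}) is at least $A$. In the NO case, since $v\geq r^N$, with probability at least $2/3$ it is at most
\[
\frac{27}\delta\sqrt{\Lambda v}=\frac{27\Lambda}{(\log L)^{c_N/2}}\,A\leq\frac A2.
\]
Graphs with boundedly many vertices are handled by exhaustive search, and each input length involves only polynomially many values of $n$. So a randomized polynomial-time algorithm with polynomial advice solves an NP-hard problem. After the error probability is reduced by repetition, the random bits can be made part of the advice~\cite{adleman}. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$, a contradiction.
\end{IEEEproof}

\begin{myRem}
Tractability cannot be dropped. Let $f_n$ be the norm whose unit ball is the convex hull of the unit tensors in $\M_r$. If $\delta_{(r,\dots,r)}\leq\delta$, then~(\ref{eq:failure}) would give $\sqrt{1-\delta}\leq\|\F(\X^0)\|_2=\|\F(\Z)\|_2\leq\frac12\sqrt{1+\delta}$. This is false for $\delta<3/5$.
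\end{myRem}

\begin{myRem}
An operator with $\delta_s<1$ is injective on a subspace of dimension $\vol(s)$, so it takes at least $\vol(s)$ measurements. In the setting of Theorem~\ref{thm:main}, a guarantee for a tractable convex model that rests only on the tensor RIP with a fixed constant therefore needs $rn^{N-1}/\mathrm{polylog}(L)$ measurements. In particular, the advantage of the square norm for Gaussian operators when $N\geq4$~\cite{mu} cannot be derived from such a hypothesis.
\end{myRem}

\section{Conclusion}

The restricted isometry needed by the trace norm model is determined, up to a constant, by the volume of its order, and the threshold is $rn^{N-1}$. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no tractable convex regularizer lowers this threshold to $r^{1+a}n^{N-1-a}$ for all $r$ and $n$, however small $a>0$ is. So the gap between matrices and tensors noted in~\cite{shi} cannot be filled by choosing a better convex model.

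The lower bound has three limits. It is proved when $n/r$ is a large constant, and it does not exclude better regularizers when $r$ is bounded or a small power of $n$. It concerns regularizers chosen before the operator is seen, so it does not cover every polynomial-time decoder. Finally, it loses a power of $\log(n/r)$, and we do not know whether a semidefinite regularizer can gain such a factor.

\end{document}
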